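# Deforming convex solutions of RCC8 networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schockaert and Li showed that a consistent atomic RCC8 network has a convex solution in $\mathbb R^3$ if it does not use parthood, and in $\mathbb R^4$ if it does not use partial overlap. We ask whether there is also a dimension in which such solutions are unique, in the sense that any two can be continuously deformed into each other while the regions stay bounded and convex and all constraints stay satisfied. We show that there is none. For every $n$, some network that uses only 'externally connected' and 'disconnected' has a convex solution in $\mathbb R^n$ which cannot be deformed into its mirror image. The same holds for 'partially overlaps' and 'disconnected', where we find the exact threshold: for $\Delta\ge2$, uniqueness holds for all networks in which each region meets at most $\Delta$ others if and only if $n\ge 2\Delta$. If external connection is allowed as well, $n\ge4\Delta$ suffices. Finally, any two convex solutions of a network without partial overlap can be deformed into each other once four dimensions are added.

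## 1. Introduction

The calculus RCC8 [1] describes a pair of regions as disconnected (DC), externally connected (EC), partially overlapping (PO), equal (EQ), or related by tangential (TPP) or non-tangential (NTPP) proper parthood. When it is used to reason about conceptual spaces [2], the regions stand for concepts and are required to be convex. Schockaert and Li [3] determined how many dimensions this requirement costs. In general there is no bound. However, three dimensions suffice for consistent atomic networks over {EC, DC, PO}, and four suffice for those without PO.

Representations of concepts are often adjusted gradually, for instance as new examples are observed. Suppose that the qualitative knowledge in a network must be respected throughout this process. Can every convex solution then be reached from every other one?

In low dimensions the answer is clearly negative: disjoint intervals cannot change places, and two rings of regions in $\mathbb R^3$ can be linked. It is also negative when a network needs all the available dimensions.

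**Example 1.** Following the Radon construction in [3], take disconnected regions $a_0,\dots,a_n$. For every partition of these regions into two groups, add two disconnected regions that contain the respective groups. Small neighbourhoods of the faces of a simplex give a solution in $\mathbb R^n$. In every convex solution the centroids of the $a_i$ are affinely independent, so no deformation in $\mathbb R^n$ can reverse their orientation.

This argument is not available for networks which already have a solution in $\mathbb R^3$. For those, one might expect all obstructions to disappear in some fixed dimension. Graphs cannot be knotted in $\mathbb R^4$, and even polygonal chains with rigid links cannot lock there [4]. Our regions are moreover free to change their size and shape. We show that this expectation is wrong. Our contributions are as follows.

1. For every $n$, we construct networks over {EC, DC} and over {DC, PO} with a convex solution in $\mathbb R^n$ that cannot be deformed into its mirror image.
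2. For networks over {EC, DC, PO}, we show that the relevant parameter is the largest number $\Delta\ge 2$ of regions that one region may meet. The dimension from which all solutions can be deformed into each other lies between $2\Delta$ and $4\Delta$. Without EC it is exactly $2\Delta$.
3. If an atomic RCC8 network has a convex solution in $\mathbb R^k$, we show that $k$ additional dimensions remove every obstruction.

Continuous change is a standard topic in qualitative spatial reasoning [5, 6], but we are not aware of earlier work on the question above. The closest results concern the plane, namely morphs between contact representations by right triangles [7] and realization spaces of arrangements of convex bodies [8]. Interlocking convex bodies of fixed shape in $\mathbb R^3$ are studied in [9]. Point sets with prescribed orientations can have disconnected realization spaces [10], and rigidity results for sufficiently rich point sets are given in [11, 12]. Our Lemma 5 is a result of the latter kind for flats. The additional difficulty here is that our networks prescribe no orientations, so the regions which hold others in place must themselves be held in place.

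Section 2 provides the background and Section 3 summarizes the results. Section 4 proves the bounds in terms of $\Delta$, and Section 5 considers the effect of adding dimensions.

## 2. Preliminaries

We write $\mathit{CH}$ for the convex hull and $B(p,r)$ for the closed ball with centre $p$ and radius $r$. The closed and open balls of radius $r$ around the origin are $B(r)$ and $U(r)$.

### 2.1. RCC8 networks and their deformations

Throughout, a *region* is a compact convex subset of $\mathbb R^n$ with non-empty interior. Two regions are in relation DC if they are disjoint, and in relation EC if they meet but their interiors do not. They are in relation PO if their interiors meet and neither contains the other. A proper subset of a region is an NTPP if it lies in the interior of that region, and a TPP otherwise.

A *network* $\Theta$ is always finite and atomic, i.e. it specifies one base relation for each pair of variables. As usual, we eliminate EQ by renaming variables. A *solution* $\mathcal S$ assigns regions to the variables such that these relations hold.

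A *deformation* is a family of solutions $\mathcal S_t$, $t\in[0,1]$, in which each $\mathcal S_t(v)$ is continuous for the Hausdorff metric. We call $\Theta$ *flexible* in $\mathbb R^n$ if any two of its solutions in $\mathbb R^n$ are joined by a deformation. The *mirror image* of a solution is its reflection in a hyperplane. The choice of hyperplane is irrelevant, since rigid motions are deformations.

### 2.2. Placements

Let $\Theta$ be a network over {EC, DC, PO}. Its *connection graph* has the variables as vertices and the EC and PO pairs as edges. The *degree* of $\Theta$ is the maximum degree of this graph.

We will replace regions by convex hulls of points that witness their intersections, a familiar device in the study of nerves [13, 14]. Let $I$ consist of the edges, together with the vertices of degree at most one. Let $I_v\subseteq I$ consist of the edges at $v$, together with $v$ itself if $v\in I$. For $p\in(\mathbb R^n)^I$ we write
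$$p(v)=\mathit{CH}\{p_i \mid i\in I_v\}.$$
We call $p$ a *placement* if $p(u)\cap p(v)=\emptyset$ for all distinct non-adjacent $u,v$. The placements form an open set. A placement is *proper* if for every edge $uv$ the points indexed by $I_u\cup I_v$ are affinely independent.

Let $b_v$ be the average of the points $p_i$, $i\in I_v$. We define $\mathcal T_{p,\varepsilon}(v)$ as the convex hull of $p(v)$, the ball $B(b_v,\varepsilon)$, and the balls $B(p_e,\varepsilon)$ for the PO edges $e$ at $v$.

**Lemma 1.** *If $p$ is a proper placement, then $\mathcal T_{p,\varepsilon}$ is a solution for all sufficiently small $\varepsilon>0$. The bound on $\varepsilon$ is uniform on compact sets of proper placements.*

*Proof.* The DC constraints hold for small $\varepsilon$. For an edge $e=uv$, take an affine function $h$ which is $0$ at $p_e$, is $1$ at the other points of $u$, and is $-1$ at the other points of $v$. Both $u$ and $v$ have such other points, and the gradient of $h$ can be chosen locally bounded in $p$. Let $\varepsilon$ be small. If $e$ is an EC edge, the two regions contain $p_e$ and lie on opposite sides of $h=0$. If $e$ is a PO edge, they share a ball and lie in $h>-1$ and $h<1$ respectively, so neither contains the other. ∎

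**Lemma 2.** *Let $\mathcal S_t$ be a deformation. If $p(v)\subseteq\mathcal S_0(v)$ and $q(v)\subseteq \mathcal S_1(v)$ for all $v$, then $p$ and $q$ are joined by a path of placements.*

*Proof.* By compactness, there is a $\mu>0$ such that disconnected regions are more than $2\mu$ apart at all times. Choose times $0=t_0<\dots<t_k=1$ such that each region changes by at most $\mu$ from one to the next. Choose $p^j$ with $p^j(v)\subseteq \mathcal S_{t_j}(v)$ for all $v$, where $p^0=p$ and $p^k=q$. Along the segment from $p^j$ to $p^{j+1}$, the hull belonging to $v$ stays within distance $\mu$ of $\mathcal S_{t_j}(v)$. Hence this segment consists of placements. ∎

### 2.3. Flats and projective transformations

A *flat* is an affine subspace. We write $\operatorname{dir}F$ for the linear subspace parallel to a flat $F$, and $\pi_F$ for the orthogonal projection onto it. The flats that meet a given closed ball form a compact space. When projective transformations are applied, flats are identified with their projective closures. Points are in *general position* if any $n+1$ or fewer of them are affinely independent.

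Recall that a path in an open subset of a Euclidean space can be perturbed to avoid an algebraic set of codimension at least two, provided that its endpoints avoid this set. We also need a local form of the fundamental theorem of projective geometry.

**Theorem (Shiffman [15]).** *Let $U$ be a connected open subset of real projective $n$-space, $n\ge2$, and let $\mathcal L$ be an open set of lines whose union contains $U$. Let $\varphi$ be a continuous injective map from $U$ to projective $n$-space such that $\varphi(\ell\cap U)$ is contained in a line for every $\ell\in\mathcal L$. Then $\varphi$ is the restriction of a projective transformation.*

## 3. Overview of the results

The following table compares existence with uniqueness. Each entry is the least dimension from which the property holds, in that and all higher dimensions, for all the networks concerned. The existence results are from [3].

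| Base relations | A solution exists | Flexible, degree at most $\Delta$ (for $\Delta\ge2$) | Flexible, any degree |
|---|---|---|---|
| DC, PO | 3 | $2\Delta$ | none |
| EC, DC | 3 | between $2\Delta$ and $4\Delta$ | none |
| EC, DC, PO | 3 | between $2\Delta$ and $4\Delta$ | none |

The lower bounds follow from Proposition 1 and the upper bounds from Proposition 2. The last column carries over to every larger set of base relations, and in particular to the set of all relations other than PO.

Proposition 3 shows that the obstructions nevertheless disappear when a given pair of solutions is moved to a slightly larger space. For networks without PO, there are obstructions in $\mathbb R^n$ for every $n$, but none of them survives in $\mathbb R^{n+4}$.

## 4. Restricting the degree

### 4.1. Lower bounds

This section is devoted to our main result.

**Proposition 1.** *For every $n\ge1$ there is a bipartite graph of maximum degree at most $\lfloor n/2\rfloor+1$ with the following property. Every network over {EC, DC, PO} with this connection graph has a solution in $\mathbb R^n$ which cannot be deformed into its mirror image.*

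By Lemmas 1 and 2, it suffices to find a proper placement which is not joined to its mirror image by a path of placements. For $n=1$ we take two isolated vertices. For $n=2$ we take a cycle of length four, placed as a square. Every placement of this cycle is a simple quadrilateral, so its signed area cannot change sign. From now on we assume $n\ge3$.

We first sketch the idea. We use two kinds of large simplices, called rods and pegs, whose dimensions add up to $n-1$. A rod and a peg are generically disjoint, but cannot pass through each other. We show that in a sufficiently dense arrangement, this almost determines the flats spanned by the simplices, up to a projective transformation. The simplices could still escape by shrinking within their flats. To prevent this, we let each vertex be shared by two simplices whose flats meet only in that vertex. Thus the flats hold the vertices in place, and the vertices keep the simplices large enough to hold the flats in place.

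#### Flats which cannot pass through each other

Let $a=\lfloor (n-1)/2\rfloor$ and $m=n-a=\lfloor n/2\rfloor+1$, so that $1\le a<m$. We write points as $(x,y)\in\mathbb R^a\times\mathbb R^m$. A *rod flat* and a *peg flat* are flats of the respective forms
$$F=\{y=Lx+c\},\qquad G=\{x=x_0,\ \nu\cdot y=s\},$$
where $L$ is an $m\times a$ matrix and $\nu$ is a unit vector. Their dimensions are $a$ and $m-1$. The *standard* flats are all peg flats, together with the rod flats for which the entries of $L$ lie in $[-10,10]$.

For flats of dimensions $a$ and $m-1$ with independent directions, let $d(F,G)$ be the shortest vector from $F$ to $G$. It depends continuously on the pair and vanishes iff the flats meet. The flats displayed above always have independent directions, with common normal $\omega=(-L^{T}\nu,\nu)$, and
$$d(F,G)=(s-\nu\cdot Lx_0-\nu\cdot c)\,\omega/|\omega|^2. \tag{1}$$

Consider a set $\Gamma$ of pairs $(F,F')$ of flats with $\dim F=\dim F'$. We call $F'$ an *image* of $F$; a flat may have several images. We say that $\Gamma$ is a *$\delta$-correspondence* on a closed ball $B$ if:

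- **(C1)** the flats that have an image are exactly the standard flats which meet $B$;
- **(C2)** $\|\pi_F-\pi_{F'}\|\le\delta$ for all $(F,F')\in\Gamma$;
- **(C3)** $d(F,G)\cdot d(F',G')\ge0$ whenever $(F,F'),(G,G')\in\Gamma$, with $F$ a rod flat and $G$ a peg flat.

We only consider values of $\delta$ that are small enough for $F'$ and $G'$ in (C3) to have independent directions.

**Lemma 3.** *Let $\Gamma$ be a $0$-correspondence on $B(1)$ in which all images meet $B(1)$. There are $\lambda\in[0,1]$ and $o\in\mathbb R^n$ such that $\lambda p+o\in F'$ whenever $(F,F')\in\Gamma$ and $p\in F\cap U(1)$.*

*Proof.* Images are parallel to the original flats. Consider rod flats with parameters $(L,c)$ and $(M,b)$, and images $(L,c')$ and $(M,b')$. For every unit vector $\nu$,
$$L^T\nu=M^T\nu\ \text{ and }\ \nu\cdot c>\nu\cdot b\quad\Longrightarrow\quad \nu\cdot c'\ge\nu\cdot b'. \tag{2}$$
Indeed, choose a point of each flat in $B(1)$, and take the peg flat with normal $\nu$ through their midpoint. For this peg flat, $s-\nu\cdot Lx_0$ lies strictly between $\nu\cdot b$ and $\nu\cdot c$. Hence (2) follows from (1) and (C3).

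First let $M=L$. By (2), $c'-b'$ is a non-negative multiple of $c-b$ whenever $c\ne b$. For three non-collinear values of $c$, with any choice of images, the three factors must be equal. As $c$ ranges over a convex body in $\mathbb R^m$ and $m\ge2$, all factors are equal. Thus $c'=\lambda_Lc+t_L$ for some $\lambda_L\ge0$ and $t_L\in\mathbb R^m$.

Next suppose $L^T\nu=M^T\nu$. Apply (2) in both directions, with $c$ and $b$ tending to $\alpha\nu$, where $|\alpha|<1$. We obtain $\lambda_L\alpha+\nu\cdot t_L=\lambda_M\alpha+\nu\cdot t_M$, and hence
$$\lambda_L=\lambda_M,\qquad \nu\cdot t_L=\nu\cdot t_M .$$
Taking for $\nu$ a coordinate vector $e_i$, and changing one row of $L$ at a time, we see that $\lambda_L$ is a constant $\lambda$. We also see that the $i$th coordinate of $t_L$ is a function $f_i$ of the $i$th row of $L$.

Taking $\nu=(e_i+e_j)/\sqrt2$ with $i\ne j$ shows that $f_i(r)+f_j(r')$ depends only on $r+r'$. Exchanging $r$ and $r'$ shows that $f_i-f_j$ is constant, and therefore $f_i(r)+f_i(r')=2f_i\big(\frac{r+r'}2\big)$. The $f_i$ are bounded, because all images meet $B(1)$. Bounded solutions of this equation on a cube are affine. The $f_i$ have the same linear part, so $t_L=y_1-Lx_1$ for some $o=(x_1,y_1)$. This proves the claim for rod flats. Considering the flats $y=\pm e_1$ gives $\lambda\le1$.

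Finally, let $G$ be a peg flat through $p\in U(1)$, with image $G'=\{x=x',\ \nu\cdot y=s'\}$. Write $\lambda p+o=(x_2,y_2)$. Any standard rod flat through $p$ can be translated slightly to either side of $G$. By (C3) and the formula just obtained, its image meets $G'$. Thus $\nu\cdot(L(x'-x_2)+y_2)=s'$ for all $L$ with entries in $[-10,10]$. It follows that $x'=x_2$ and $s'=\nu\cdot y_2$. ∎

**Lemma 4.** *There is a $\delta_0>0$ with the following property. Let $\Gamma$ be a $\delta_0$-correspondence on $B(p,r)$ in which all images meet some ball of radius $s>0$. Then the images of the flats which meet $B(p,r/4)$ all meet some ball of radius $s/2$.*

*Proof.* We may translate and scale the flats and their images independently, so we can assume that both given balls are $B(1)$. Suppose that there are counterexamples $\Gamma_j$ for a sequence of values of $\delta_0$ tending to $0$. After passing to a subsequence, their closures converge in the Hausdorff metric. The limit is a $0$-correspondence to which Lemma 3 applies. In the limit, the images of flats meeting $B(1/4)$ therefore meet $B(o,1/4)$. For large $j$, the corresponding images in $\Gamma_j$ must then meet $B(o,1/2)$, a contradiction. ∎

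We now fix $\delta=\min(\delta_0,1/200)$.

**Lemma 5.** *Let $\Gamma$ be a compact set of pairs which satisfies (C1) and (C2) for the ball $B(2)$. Assume that:*

- *for all $(F,F')\in\Gamma$, every point of $F\cap B(2)$ is within distance $\delta$ of $F'$;*
- *every $p\in U(2)$ is the centre of a ball $B\subseteq B(2)$ such that the pairs with $F\cap B\neq\emptyset$ satisfy (C3).*

*Then there is a projective transformation which maps $F$ onto $F'$ whenever $(F,F')\in\Gamma$ and $F$ meets $U(1)$.*

*Proof.* Call a vector $w=(\xi,\eta)$, or a line in this direction, *shallow* if $|\eta|<|\xi|$. For a shallow $w$ and any vector $v$, there is a standard rod flat $D$ through the origin with
$$w\in D,\qquad \operatorname{dist}(v,D)\ge\tfrac12\operatorname{dist}(v,\mathbb Rw).$$
To see this, subtract a multiple of $w$ so that $v=(v_1,v_2)$ with $v_1\perp\xi$. Let $L$ map $\xi$ to $\eta$, map $v_1$ to $\pm|v_1|e_1$, and vanish on the vectors orthogonal to both. Then $\|L\|\le\sqrt2$, and one of the signs gives $|v_2-Lv_1|\ge|v|$. The distance from $v$ to $\{y=Lx\}$ is then at least $|v|/\sqrt3$.

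Let $p\in U(2)$. Suppose that every standard rod flat containing the shallow line $p+\mathbb Rw$ has an image $F'$ with $\operatorname{dist}(v,\operatorname{dir}F')\le\varepsilon$. Using (C2), we find
$$\operatorname{dist}(v,\mathbb Rw)\le2(\varepsilon+\delta|v|). \tag{3}$$
Let $w_\pm=(\tfrac{\sqrt3}{2}e_1,\pm\tfrac12e_1)$. These unit vectors are shallow, and every line makes an angle of at least $30^\circ$ with one of them. If the supposition holds for all standard rod flats through $p$, then (3) therefore gives $|v|\le4(\varepsilon+\delta|v|)$, and so
$$|v|\le5\varepsilon. \tag{4}$$

*A map on points.* By applying Lemma 4 repeatedly at $p$, we obtain balls $B(c_i,s_i)$ with $s_i\to0$, each of which meets all images of all standard flats through $p$. These images also pass within distance $\delta$ of $p$, so $|c_i-p|\le5(\delta+s_i)$ by (4). Let $\varphi(p)$ be a limit point of the $c_i$. It lies on all these images, and $|\varphi(p)-p|\le5\delta$. By (4) with $\varepsilon=0$, it is the only point that lies on some image of each standard rod flat through $p$.

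*Continuity.* Suppose $p_j\to p$ and $\varphi(p_j)\to q$. Given a standard rod flat $F$ through $p$, consider the parallel flats through the $p_j$. As $\Gamma$ is compact, a subsequence of their images converges to an image of $F$, which contains $q$. Hence $q=\varphi(p)$. Since $\varphi$ is bounded, it is continuous.

*Shallow lines.* Let $\ell$ be a shallow line with direction $w$ which meets $U(2)$. The affine hull of $\varphi(\ell\cap U(2))$ lies in all images of all standard rod flats containing $\ell$. By (3), every vector $v$ parallel to this hull satisfies
$$\operatorname{dist}(v,\mathbb Rw)\le2\delta|v|. \tag{5}$$
In particular, no such non-zero $v$ is orthogonal to $w$, so the hull has dimension at most one.

*Injectivity.* For $p\in U(1)$, the set $X=\varphi^{-1}(\varphi(p))$ is compact and has diameter $\varepsilon\le10\delta$. Suppose $\varepsilon>0$, and take $p_1,p_2\in X$ at distance $\varepsilon$. Choose $w\in\{w_+,w_-\}$ at an angle of at least $30^\circ$ with the line $p_1p_2$, and put $q=p_1+10\varepsilon w\in U(2)$. The sine of the angle between $q-p_1$ and $q-p_2$ lies between $1/22$ and $1/10$, so both vectors are shallow. The vector $\varphi(q)-\varphi(p)$ satisfies (5) for both directions. As $2\delta\le 1/100$, it must be zero. Then $q\in X$, which contradicts $|q-p_1|>\varepsilon$.

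By Shiffman's theorem, applied to the shallow lines, $\varphi$ agrees on $U(1)$ with a projective transformation. This transformation maps $F\cap U(1)$ into $F'$. If this intersection is non-empty, it therefore maps $F$ onto $F'$. ∎

#### Associating variables with simplices

A *rod* is an $a$-simplex which spans a rod flat and meets $U(3)$. A *peg* is an $(m-1)$-simplex which spans a peg flat and meets $U(4)$. In both cases we require the relative boundary to be disjoint from $B(5)$. A rod or peg thus contains all points of its flat that lie in $B(5)$, and it contains them in its relative interior.

A *block* is a matrix of points of one of the following two types.

- Type I has $a+1$ rows and $a+1$ columns, each of which is the vertex set of a rod.
- Type II has $m$ rows, which are vertex sets of rods, and $a+1$ columns, which are vertex sets of pegs.

We require the simplices of different rows to be disjoint, and likewise those of different columns. We also require the union of any row and any column to be affinely independent. Each entry is then the only common point of the flats spanned by its row and its column.

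The blocks of type I form an open set of matrices. Those of type II form an open subset of the linear space of matrices whose $x$-coordinates are constant in each column.

**Lemma 6.** *Every standard rod flat which meets $B(2)$ is spanned by the first column of a block of type I. Every peg flat which meets $B(3)$ is spanned by the first column of a block of type II.*

*Proof.* We number the columns from $0$ to $a$. Given a rod flat, choose a rod in it, with vertices $w_0,\dots,w_a$. Put $z_{ij}=w_{i+j}$, with indices modulo $a+1$. Then perturb the entries outside column $0$ slightly, so that all entries are in general position. Since $2a+2\le n+1$, the result is a block.

Now consider a peg flat $o_0+(\{0\}\times H)$, where $o_0\in B(3)$ and $H$ is a linear hyperplane in $\mathbb R^m$. Choose $o_1,\dots,o_a\in B(1)$ such that the $x$-coordinates of $o_0,\dots,o_a$ are affinely independent. Let $w_1,\dots,w_m$ be the vertices of a simplex in $H$ with centroid $0$. Let $T_0:H\to\mathbb R^m$ be the inclusion, let $T_1,\dots,T_{a-1}:H\to\mathbb R^m$ be generic linear maps, and put $T_a=-(T_0+\dots+T_{a-1})$. All $T_j$ are injective, and for each $i$ any $a$ of the vectors $T_0w_i,\dots,T_aw_i$ are linearly independent. Define
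$$z_{ij}=o_j+\Lambda\,(0,T_jw_i).$$
Column $j$ spans a peg flat and has centroid $o_j$. Each row spans a rod flat and has its centroid in $B(2)$. For large $\Lambda$, all relative boundaries miss $B(5)$.

The columns are disjoint, as their $x$-coordinates differ. The union of a row and a column is affinely independent, as their flats have independent directions. Finally, we perturb the $y$-coordinates outside column $0$ so that for $i\ne i'$ the $a+1\le m$ vectors $z_{ij}-z_{i'j}$ are linearly independent. This makes the rows disjoint. ∎

The two families of flats in Lemma 6 are compact. The map from a block to the flat of its first column is open, as a map to the rod flats or the peg flats respectively. Hence there is an open set $\mathcal O$ of blocks which yields all these flats and whose closure $\mathcal K$ is a compact set of blocks.

Call a block of type I *central* if its rows and columns span standard flats that meet $U(1)$. The construction above, applied to the flat $y=0$, gives a non-empty open set of central blocks. We can thus assume that $\mathcal O$ contains such a set.

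We choose a dense sequence $Z_1,Z_2,\dots$ in $\mathcal O$ such that:

- simplices from different blocks are disjoint;
- $Z_1,\dots,Z_{n+3}$ are central, and their first entries, which we call the *marked points*, are in general position.

Both disjointness and general position can be achieved by a small generic translation of each new block. For disjointness, note that the difference set $\sigma-\tau$ of two simplices has dimension less than $n$. Its dimension is at most $2a$ for two rods, $n-1$ for a rod and a peg, and at most $m$ for two pegs.

Let $\mathcal G_N$ be the graph whose vertices are the rows and columns of $Z_1,\dots,Z_N$, in which a row is adjacent to the columns of its own block. This graph is bipartite and has maximum degree at most $m$. Its edges correspond to the entries of the blocks, which form a proper placement $z^N$.

#### Confining the simplices

Let $\Sigma$ be the compact set of rods and pegs that occur in $\mathcal K$. A *$\rho$-perturbation* moves each vertex or entry by at most $\rho$, in any direction. Call a rod and a peg *close* if they contain points of $U(4)$ at distance less than $r$ from each other. We fix $r>0$ and $0<\rho\le\delta$ such that the following statements hold for all $\rho$-perturbations.

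- **(P1)** The marked points remain in general position. In each block of $\mathcal K$, the union of a row and a column remains affinely independent.
- **(P2)** The flats of a simplex in $\Sigma$ and of its perturbation satisfy (C2). A perturbed rod still spans a rod flat.
- **(P3)** A rod and a peg from $\Sigma$ keep independent directions, and their new common normal is not orthogonal to the original one.
- **(P4)** If a rod and a peg from $\Sigma$ are close and their perturbed flats meet, then the perturbed simplices meet.

By compactness, (P1)–(P3) hold for small $\rho$. Suppose that (P4) failed along a sequence with $r,\rho\to0$. A subsequence would converge to a rod and a peg with a common point in $B(4)$, which is relatively interior to both. Since their directions are independent, the meeting points of the perturbed flats would converge to this point. They would thus eventually lie in both perturbed simplices, a contradiction.

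**Lemma 7.** *There is an $N\ge n+3$ such that along every path of placements of $\mathcal G_N$ which starts at $z^N$ and fixes the first $n+2$ marked points, all points stay at distance less than $\rho$ from their initial positions.*

*Proof.* Suppose that there is a counterexample for every $N$, and stop it when some point first reaches distance $\rho$. This gives $\rho$-perturbations $Z_i^N$ of the blocks $Z_i$, $i\le N$. Let $F$ and $G$ be the flats of a rod and a peg from these blocks that are close, and let $F'$ and $G'$ be their final positions. Then
$$d(F,G)\cdot d(F',G')\ge0. \tag{6}$$
Indeed, if the simplices share a vertex then $d(F,G)=0$. Otherwise they are disjoint all along the path. By (P3) and (P4), the inner product then never vanishes, and it is initially positive.

After passing to a subsequence, the sets $\{(Z_i,Z_i^N)\mid i\le N\}$ converge in the Hausdorff metric to a compact set $\Omega$. Its elements are pairs $(Z,Z')$, where $Z\in\mathcal K$ and $Z'$ is a $\rho$-perturbation of $Z$. Every $Z\in\mathcal K$ occurs, and in some pair an entry has moved by exactly $\rho$. We derive a contradiction by showing that $Z'=Z$ for all pairs.

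Let $\Gamma^*$ be the set of pairs of flats spanned by corresponding rows, or corresponding columns, of the pairs in $\Omega$. Being close is an open condition, so (6) holds in $\Gamma^*$ whenever $F$ and $G$ contain points of $U(4)$ at distance less than $r$.

*Standard flats which meet $U(1)$.* The pairs in $\Gamma^*$ whose first flat is standard and meets $B(2)$ satisfy the conditions of Lemma 5. Let $g$ be the resulting projective transformation. For $i\le n+2$, the set $\Omega$ contains a pair $(Z_i,Z_i')$ in which the marked point has not moved. As $Z_i$ is central, $g$ maps the flats of its first row and first column to those of $Z_i'$. Hence $g$ fixes the marked point. Since $g$ fixes $n+2$ points in general position, it is the identity. Every standard flat which meets $U(1)$ is therefore *fixed*, by which we mean that it occurs in $\Gamma^*$ and is its own only image.

To extend this to the other flats, we use the following observation. Let $(F,F'),(G,G')\in\Gamma^*$, where the rod flat $F$ and the peg flat $G$ meet in $U(4)$. *If one of the two flats is fixed, together with all its small translates, then $F'$ meets $G'$.* Indeed, translate that flat by $\pm\varepsilon\omega$, where $\omega$ is the common normal of $F$ and $G$. Applying (6) and letting $\varepsilon\to0$ gives $\omega\cdot d(F',G')=0$. By (P3), $d(F',G')=0$.

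*Peg flats.* Let $(G,G')\in\Gamma^*$ with $G$ a peg flat, and let $q=(x,y)\in G\cap U(4)$. Choose $x_1$ with $|x_1|=1/2$ and $|x-x_1|\ge1/2$. There is a rod flat through $q$ and $(x_1,0)$ with $\|L\|<8$. All nearby flats of dimension $a$ are standard and meet $U(1)$, so they are fixed. By the observation, all of them that pass through $q$ meet $G'$.

Suppose $q\notin G'$. The affine hull of $q$ and $G'$ then has dimension $m=n-a$. A generic $a$-dimensional flat through $q$ meets this hull only in $q$, and thus misses $G'$, a contradiction. Hence $G\cap U(4)\subseteq G'$, and so $G'=G$.

*Rod flats.* Let $(F,F')\in\Gamma^*$ with $F$ a rod flat, and let $q\in F\cap U(3)$. All peg flats which meet $U(3)$ occur in $\Gamma^*$ and are now known to be fixed. By the observation, $F'$ meets every peg flat through $q$. By (P2), $F'$ has exactly one point with the same $x$-coordinate as $q$. This point lies on every peg flat through $q$, so it equals $q$. Hence $F'=F$.

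By (P1), every entry of $Z'$ is determined by the flats of its row and its column. Thus $Z'=Z$ for all $(Z,Z')\in\Omega$. ∎

*Proof of Proposition 1.* Take $N$ as in Lemma 7, and suppose that a path of placements $p(t)$ joins $z^N$ to its mirror image. For a list $J$ of $n+1$ distinct marked points, let $[J]$ be the determinant of their homogeneous coordinates. Different sets of points give distinct irreducible polynomials, so two of them vanish simultaneously only in codimension at least two. We can therefore assume that at any time at most one of these determinants vanishes. A reflection changes their signs, so there is a first time $T>0$ at which one of them does.

For $t<T$, let $g_t$ be the projective transformation which returns the first $n+2$ marked points of $p(t)$ to their initial positions. It depends continuously on $t$, and $g_0$ is the identity. Put $q(t)=g_t(p(t))$.

We claim that for all $t<T$, the points of $q(t)$ are at distance less than $\rho$ from those of $z^N$. Otherwise there is a first time $t_1<T$ at which distance $\rho$ is reached. For $t\le t_1$, no point of $p(t)$ is sent to infinity. By continuity, all these points then lie on the same side of the hyperplane that $g_t$ sends to infinity. Hence $g_t$ preserves their convex hulls, and $q(t)$ is a placement. This contradicts Lemma 7.

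Write the determinant that vanishes at $T$ as $[C,i,j]$, where $C$ lists $n-1$ marked points, and let $k,l$ be the two remaining marked points. The ratio
$$\frac{[C,i,j]\,[C,k,l]}{[C,i,k]\,[C,j,l]}$$
is a projective invariant, so it has the same value for $p(t)$ and $q(t)$. For $q(t)$ it is bounded away from zero, by the claim and (P1). For $p(t)$ it tends to zero as $t\to T$, because the denominator does not vanish at $T$. This contradiction completes the proof. ∎

Identifying solutions with their mirror images does not restore uniqueness.

**Corollary 1.** *For all $n,k\ge1$, there are networks over {EC, DC} and over {DC, PO}, of degree at most $\lfloor n/2\rfloor+1$, which have $2^k$ solutions in $\mathbb R^n$ no two of which are joined by a deformation.*

*Proof.* Place $k$ copies of the solution from Proposition 1 in disjoint balls, and reflect any subset of the copies within their balls. A deformation of the whole network restricts to a deformation of each copy. ∎

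### 4.2. Upper bounds

We now show that the degree in Proposition 1 cannot be substantially reduced.

**Proposition 2.** *Let $\Theta$ be a network over {EC, DC, PO} of degree at most $\Delta$, where $\Delta\ge2$. Then $\Theta$ is flexible in $\mathbb R^n$ for all $n\ge4\Delta$. If EC does not occur, it is flexible for all $n\ge2\Delta$.*

*Proof.* Call $p\in(\mathbb R^n)^I$ *generic* if any $n$ or fewer of its points are affinely independent. Since $|I_u\cup I_v|\le2\Delta\le n$, a generic $p$ is a proper placement. The non-generic configurations form an algebraic set of codimension at least two, so the generic ones form a path-connected set. By Lemma 1, all solutions $\mathcal T_{p,\varepsilon}$ with $p$ generic and $\varepsilon$ sufficiently small can be deformed into each other. It remains to deform an arbitrary solution $\mathcal S$ into one of these.

For each $i\in I$, choose $p_i$ in the regions $\mathcal S(v)$ with $i\in I_v$, and in their interiors unless $i$ is an EC edge. For each ordered pair of adjacent variables, choose $q_{uv}$ in the interior of $\mathcal S(u)$ and outside $\mathcal S(v)$. The *points of $u$* are the $p_i$ with $i\in I_u$ and the $q_{uv}$; there are at most $2\Delta$ of them. We call $p_e$ *tight* if $e$ is an EC edge, and we call all other points *free*.

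Let $\mathcal Q_\varepsilon(v)$ be the convex hull of the tight points of $v$ and the $\varepsilon$-balls around its free points. Choose $\varepsilon$ such that these balls lie in the interior of $\mathcal S(v)$. Any family of regions between $\mathcal Q_\varepsilon$ and $\mathcal S$ is a solution, so the Minkowski combinations $(1-t)\mathcal S+t\mathcal Q_\varepsilon$ form a deformation.

We want $\mathcal Q_\varepsilon$ to remain a solution under all small motions of the points. Without EC, this is already the case. Otherwise we have $n\ge4\Delta$. For each EC edge $e=uv$, we then choose a non-constant affine function $h_e$ which is non-negative on $\mathcal S(u)$ and non-positive on $\mathcal S(v)$. It does not vanish on the balls around the free points of $u$ and $v$.

A tight point is constrained by at most $2\Delta-1$ of these functions. It can thus be moved slightly, without changing their values, within a flat of dimension greater than $2\Delta$. Such a motion keeps $\mathcal Q_\varepsilon$ a solution. Moving the tight points one at a time, we make any $2\Delta-1$ or fewer of them affinely independent. We can then tilt each $h_e$ so that it still vanishes at $p_e$, but is positive on all other points and balls of $u$ and negative on those of $v$. Now all small motions are allowed, since we can adjust the constant term of $h_e$ as $p_e$ moves.

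We move all chosen points into general position. The hull $\mathcal Q_0(v)$ is spanned by at most $n$ of them and so contains none of the others. In particular, $p(u)\not\subseteq\mathcal Q_0(v)$ for $u\ne v$.

Finally, we decrease $\varepsilon$ and pass from $\mathcal Q_\varepsilon$ to $\mathcal T_{p,\varepsilon}$ by Minkowski combinations. Throughout, the region of $v$ contains $p(v)$ and the balls at its PO edges, and it is contained in $\mathit{CH}(\mathcal Q_\varepsilon(v)\cup B(b_v,\varepsilon))$. For small $\varepsilon$, these larger sets are disjoint for DC pairs, are separated by $h_e$ for EC pairs, and do not contain $p(u)$ for $u\neq v$. Hence this last step is also a deformation. ∎

Since $n<2\Delta$ implies $\lfloor n/2\rfloor+1\le\Delta$, Propositions 1 and 2 give an exact threshold.

**Corollary 2.** *Let $\Delta\ge2$. All networks over {DC, PO} of degree at most $\Delta$ are flexible in $\mathbb R^n$ if and only if $n\ge2\Delta$.*

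## 5. Adding dimensions to general RCC8 networks

Now let $\Theta$ be an arbitrary network. Fix radii $r_v>0$ such that $r_u<r_v$ whenever $u$ is a proper part of $v$. Let $\mathcal B_k(v)$ be the ball of radius $r_v$ around the origin of $\mathbb R^k$. A solution $\mathcal S$ in $\mathbb R^n$ is transferred to $\mathbb R^{n+k}$ by
$$\mathcal S^{+k}(v)=\mathcal S(v)\times\mathcal B_k(v).$$

**Proposition 3.** *Suppose that $\Theta$ has a solution in $\mathbb R^k$. For any solutions $\mathcal S_0$ and $\mathcal S_1$ in $\mathbb R^n$, the families $\mathcal S_0^{+k}$ and $\mathcal S_1^{+k}$ are solutions which are joined by a deformation.*

*Proof.* Call a family of regions *neutral* if it satisfies the positive requirements of $\Theta$. That is, regions meet, have interiors that meet, are included in one another, or are included in the interior of one another, whenever $\Theta$ requires this. Every solution is neutral, and so are $\mathcal B_k$ and $\mathcal B_n$. Each of these requirements is preserved by Minkowski combinations and by Cartesian products.

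The remaining requirements of $\Theta$ are negations of such conditions. They hold for a product as soon as they hold for one factor. The product of a solution and a neutral family is therefore a solution.

Let $\mathcal T$ be a solution in $\mathbb R^k$. Interpolating in the second factor deforms $\mathcal S_i\times\mathcal B_k$ into $\mathcal S_i\times\mathcal T$. Interpolating in the first factor then leads to $\mathcal B_n\times\mathcal T$, which does not depend on $i$. ∎

The solutions provided by [3] can be made bounded by intersecting the region of $v$ with $B(\Lambda r_v)$, for a large $\Lambda$. We thus obtain the following corollary.

**Corollary 3.** *The conclusion of Proposition 3 holds with $k=3$ for every network over {EC, DC, PO}, and with $k=4$ for every network without PO.*

**Remark 1.** A solution of the form $\mathcal T^{+j}$, $j\ge1$, is its own mirror image. Anything that can be deformed into it can therefore also be deformed into its own mirror image. Hence the solutions from Proposition 1 cannot be deformed into a solution transferred from any lower dimension. For $n\ge4$, this is despite the fact that their networks have solutions in $\mathbb R^3$.

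## 6. Conclusions

Three or four dimensions guarantee convex solutions for large fragments of RCC8, but we have shown that no number of dimensions makes these solutions unique up to deformation. A procedure which adjusts convex regions continuously, and never violates a constraint, may therefore be unable to reach a given solution. For networks without parthood, this cannot happen once the dimension is at least four times the degree bound $\Delta\ge2$, and for networks over {DC, PO} the exact threshold is $2\Delta$.

Several questions remain open. The proof of Proposition 1 relies on compactness and gives no bound on the number of regions. When EC is allowed, we have located the threshold only between $2\Delta$ and $4\Delta$. We do not know whether fewer additional dimensions suffice in Corollary 3. Finally, our lower bounds do not cover the fragments which lack DC, or which lack both EC and PO.

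## References

[1] D. Randell, Z. Cui, A. Cohn, A spatial logic based on regions and connection, in: Proceedings of KR, 1992, pp. 165–176.

[2] P. Gärdenfors, M. Williams, Reasoning about categories in conceptual spaces, in: Proceedings of IJCAI, 2001, pp. 385–392.

[3] S. Schockaert, S. Li, Realizing RCC8 networks using convex regions, Artificial Intelligence 218 (2015); arXiv:1410.2442.

[4] R. Cocan, J. O'Rourke, Polygonal chains cannot lock in 4D, Computational Geometry 20 (2001) 105–129.

[5] A. Galton, Qualitative Spatial Change, Oxford University Press, 2000.

[6] E. Davis, Continuous shape transformation and metrics on regions, Fundamenta Informaticae 46 (2001) 31–54.

[7] P. Angelini, S. Chaplick, S. Cornelsen, G. Da Lozzo, V. Roselli, Morphing contact representations of graphs, arXiv:1903.07595.

[8] M. G. Dobbins, A. Holmsen, A. Hubard, Realization spaces of arrangements of convex bodies, arXiv:1412.0371.

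[9] J. Snoeyink, J. Stolfi, Objects that cannot be taken apart with two hands, Discrete & Computational Geometry 12 (1994) 367–384.

[10] N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in: Lecture Notes in Mathematics 1346, Springer, 1988, pp. 527–543.

[11] X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni, J. Volec, Limits of order types, arXiv:1811.02236.

[12] X. Goaoc, A. Padrol, An asymptotic rigidity property from the realizability of chirotope extensions, arXiv:2505.14189.

[13] M. Tancer, d-Representability of simplicial complexes of fixed dimension, arXiv:1107.1170.

[14] M. J. White, d-representability as an embedding problem, arXiv:2205.10099.

[15] B. Shiffman, Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball, L'Enseignement Mathématique 41 (1995) 201–215.
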